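# False Links as Null Effects: A Short Proof of Attenuation in Causal Record Linkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** When treatment and outcome are stored in different files, causal effects must be estimated from linked records, some of which join two different people. Robach, Hof, van de Wiel and van der Pas state that these errors shrink the expected difference in means by the factor $1-\mathbb E[\mathrm{FDP}]$, where FDP is the false discovery proportion. They also state that the baseline effect is recovered when the FDP vanishes. We derive both theorems from one observation: a false link is a unit on which treatment has no effect. The linked file is then an ordinary unconfounded study, and the bias does not have to be decomposed. The proof yields an exact equality, drops one assumption, and gives the limit of any consistent estimator. If the estimator is only assumed to be right for the particular outcome under study, the formula acquires a remainder, which we compute and show can be non-zero.

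## 1 Introduction

Record linkage makes it possible to study a treatment recorded in one file and an outcome recorded in another. Without unique identifiers, it sometimes attaches one person's outcome to another person's treatment, and it tends to retain the people who are easiest to recognise. Robach et al. [2026] study both problems when the linking variables are causally relevant. Their Theorem 2 is the attenuation formula
$$\mathbb E[\widehat\tau_{\mathcal S}]=\tau_{\mathcal S}\,(1-\mathbb E[\mathrm{FDP}]),$$
where $\widehat\tau_{\mathcal S}$ is the difference in means and $\tau_{\mathcal S}$ is the average treatment effect (ATE) among linked units. Their Theorem 1 transports the effect to the baseline population.

The original proof of the formula separates a sampling term from an attenuation term and expands the latter into eight sums. The sums involving false links are split again according to the unobserved treatment of the second person, then bounded and recombined. Equality is obtained in a boundary case, where half of the false links cross treatment arms.

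We change the potential outcomes instead. Treating the baseline member of a linked pair moves the linked outcome by that person's treatment effect if the link is true, and by zero if it is false. The ATE of the linked file is therefore $\tau_{\mathcal S}$ times the share of true links, and this is what a consistent estimator estimates. The second person's treatment never has to be examined.

The device is borrowed from the analysis of non-compliance, where the intention-to-treat effect is the effect among compliers times their share [Bloom, 1984; Angrist et al., 1996]. Attenuation by mismatches is also classical [Neter et al., 1965; Scheuren and Winkler, 1993]. For treatment effects, Wortman and Reiter [2018] examine four types of false link in turn, and Tahamont et al. [2021] treat binary outcomes.

Two recent results are closest to ours. Slawski [2025, Proposition 1(i)] obtains the same factor for inverse probability weighting, assuming that the two halves of a false link are independent. As he notes, this can fail when records are matched on covariates, which is the setting considered here. Ferman and Finamor [2026, Proposition 3.1] show that summing the outcomes of all candidate records gives an unbiased estimator under Bernoulli assignment. Their result rests on the same fact as ours, that a person's assignment carries no information about a stranger's outcome. Our contribution is a short proof in the model of Robach et al.; the attenuation factor itself is not new.

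Section 2 sets out the model. Section 3 gives the one lemma we need and the identification theorem, and Section 4 gives the attenuation theorem. Section 5 covers other estimators, and Section 6 shows by example how far the hypotheses can be weakened. Proofs are in the Appendix, where A.1 and A.2 form the complete proof of attenuation. Assumptions and theorems carry the numbers they have in the source.

## 2 Linked Data and Causal Model

A baseline file $\mathcal A$ holds covariates, including the linking variables, and a binary treatment. A follow-up file $\mathcal B$ holds the linking variables and an outcome.

For a generic pair of records, let $(X,T,Y)$ be the covariates, treatment and outcome of the person behind the record in $\mathcal A$. Let $(X',T',Y')$ be those of the person behind the record in $\mathcal B$. Put $\Delta=1$ if they are the same person and $S=1$ if the pair is declared linked; both indicators are zero otherwise. For a linked pair the analyst uses $(X,T,Y')$.

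**Assumption 1.** Both files are drawn at random from one population, and they share some individuals.

**Assumption 2.** In that population $Y=Y(T)$ (consistency), $\pi(X)=\mathbb P(T=1\mid X)\in(0,1)$ (positivity), and $Y(t)\perp\!\!\!\perp T\mid X$ (conditional exchangeability).

### 2.1 Graphical causal model

In the selection diagrams of Robach et al. [2026, Figure 2], treatment is generated from a person's own covariates, and the outcome from their own covariates and treatment. Linkage is generated from the covariates of both records. Written as structural equations,
$$T=\mathbf 1\{U\le\pi(X)\},\qquad Y(t)=f(X,t,\varepsilon),\qquad Y=Y(T),\tag{1}$$
with $U$ uniform on $[0,1]$. If $\Delta=1$, then $(X',T',Y')=(X,T,Y)$. If $\Delta=0$, then $(T',Y')$ is generated from $X'$ by (1), using copies $U',\varepsilon'$ of the noise. The four noise variables are independent of each other and of $(X,X',\Delta,S)$.

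Write $\mathbb P_{\mathcal S}=\mathbb P(\,\cdot\mid S=1)$. Conditioning on $S$ changes neither the law of the noise nor its independence from $(X,X',\Delta)$, although it may make $X$ and $X'$ strongly dependent. As in Section 2.2 of the source, the $N_S$ linked pairs are independent draws from $\mathbb P_{\mathcal S}$. We condition on $N_S\ge2$ and take all outcomes to be integrable. This model is in force throughout.

### 2.2 Estimand

Let $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$. The effects in the baseline and linked populations are
$$\tau_{\mathcal A}=\mathbb E_{\mathcal A}[\tau(X)],\qquad \tau_{\mathcal S}=\mathbb E_{\mathcal S}[Y(1)-Y(0)]=\mathbb E_{\mathcal S}[\tau(X)].$$
The source introduces $\tau_{\mathcal S}$ as a sample average. In the attenuation formula, whose left side is not random, it stands for the mean of that average.

The FDP is the fraction of linked pairs with $\Delta=0$. Its population counterparts are
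$$\varphi=\mathbb P_{\mathcal S}(\Delta=0),\qquad \varphi(x)=\mathbb P_{\mathcal S}(\Delta=0\mid X=x).$$

**Assumption 3.** $\Delta$ is independent of $(X,T,Y,S)$.

We use only the consequence that $\Delta$ is independent of $(X,T,Y)$ under $\mathbb P_{\mathcal S}$. In particular, $\varphi(X)=\varphi$.

## 3 Implications of false links for identifiability

### 3.1 Consistency, positivity and conditional exchangeability

The linked outcome $Y'$ need not equal $Y(T)$, and in this sense false links violate consistency. Consider, however, the outcome that the *pair* would show if its baseline member received treatment $t$:
$$\widetilde Y(t)=\Delta\,Y(t)+(1-\Delta)\,Y'.\tag{2}$$

**Lemma 1.** *Under Assumptions 1 and 2:*

1. $Y'=\widetilde Y(T)$;
2. $\mathbb P_{\mathcal S}\big(T=1\mid X,\Delta,\widetilde Y(0),\widetilde Y(1)\big)=\pi(X)$;
3. $\mathbb E_{\mathcal S}\big[\widetilde Y(1)-\widetilde Y(0)\mid X\big]=(1-\varphi(X))\,\tau(X)$.

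Parts 1 and 2 say that the linked file, errors included, satisfies Assumption 2 with potential outcomes $\widetilde Y(t)$. Hence $\mathbb E_{\mathcal S}[Y'\mid T=t,X]=\mathbb E_{\mathcal S}[\widetilde Y(t)\mid X]$, and part 3 gives the observable contrast in each stratum:
$$\delta(x):=\mathbb E_{\mathcal S}[Y'\mid T=1,X=x]-\mathbb E_{\mathcal S}[Y'\mid T=0,X=x]=(1-\varphi(x))\,\tau(x).\tag{3}$$

### 3.2 Transport to the baseline population

The source writes its overlap condition and its transport formula for discrete covariates, and in this subsection we do the same. Let $R_{N_S}$ be the set of baseline covariate values for which the linked sample lacks a treated pair or a control pair.

**Assumption 4.** $\mathbb E[\mathrm{FDP}]=\varphi\to0$ as $N_S\to\infty$.

**Assumption 5.** The expected baseline mass of $R_{N_S}$ tends to zero.

The source also asks that $R_{N_S}$ lie in the interior of the covariate space, which we do not need.

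Two conventions, not spelled out in the source, give these limits a precise meaning. First, the population is fixed, with
$$C=\sup_{x,t}\mathbb E\big[|Y(t)|\bigm|X=x\big]<\infty.$$
For finitely many strata this is just integrability. Second, the linkage may change with $N_S$, but the law of $X$ among linked pairs stays fixed. That law may also be allowed to vary if Assumption 3 is kept.

Let $\widehat\delta(x)$ be the difference between the treated and control averages of $Y'$ in stratum $x$, with empty averages set to zero. The baseline covariate law is available [Robach et al., 2026, Definition 1(iv)], so we can form the g-formula estimator [Robins, 1986]
$$\widehat\tau_{\mathrm G}=\sum_x\mathbb P_{\mathcal A}(X=x)\,\widehat\delta(x).$$
Finally, put $\tau_{\mathcal S}(x)=\mathbb E_{\mathcal S}[Y(1)-Y(0)\mid X=x]$.

**Theorem 1.** *Under Assumptions 1, 2, 4 and 5, $\tau_{\mathcal A}=\mathbb E_{\mathcal A}[\tau_{\mathcal S}(X)]$. This quantity is identified, since $\delta(x)\to\tau_{\mathcal S}(x)$ in every baseline stratum. It is estimable, since $\mathbb E|\widehat\tau_{\mathrm G}-\tau_{\mathcal A}|\to0$.*

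The proof is in Appendix A.3. The formula is the usual one for recovery from selection [Bareinboim and Pearl, 2016], but no graphical criterion is needed to obtain it.

**Remark 1.** Something like the second convention is unavoidable. A stratum holding about $\sqrt{N_S}$ pairs, all false, violates neither Assumption 4 nor Assumption 5. If $\pi=1/2$, exchanging $Y(0)$ and $Y(1)$ in that stratum reverses its effect without changing the law of the linked data.

## 4 Attenuation bias

Let $N_{St}$ count the linked pairs with $T=t$. The difference in means $\widehat\tau_{\mathcal S}$ is the average of $Y'$ over pairs with $T=1$ minus its average over pairs with $T=0$. It is defined only when both arms are non-empty, so expectations over the sample in this section are conditional on that event. The covariates are arbitrary.

The source makes three further assumptions.

**Assumption 6.** Each arm has positive expected size.

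**Assumption 7.** In each arm, false links with $T'\ne T$ are in expectation no more numerous than false links with $T'=T$.

**Assumption 8.** Effects are estimated by a consistent method.

We give Assumption 8 its usual meaning as a property of the method. In independent samples with the given law of $(X,T)$, the estimator converges in probability to the ATE for all integrable potential outcomes satisfying Assumption 2.

For the difference in means, this holds exactly in the case named by Robach et al., that of random assignment: $\pi(X)$ is constant under $\mathbb P_{\mathcal S}$. Indeed, $T$ is then independent of each potential outcome and the law of large numbers applies. Conversely, the outcomes $Y(0)=Y(1)=\pi(X)$ have no effect but give the limit $\operatorname{Var}_{\mathcal S}\pi(X)/\operatorname{Var}_{\mathcal S}T$.

**Theorem 2.** *Under Assumptions 1, 2, 3, 6 and 8,*
$$\mathbb E[\widehat\tau_{\mathcal S}]=\tau_{\mathcal S}\,(1-\mathbb E[\mathrm{FDP}]).$$

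The proof is in Appendix A.2. It holds at every sample size and does not use Assumption 7.

Assumption 8 could be read more weakly, as saying only that the estimator would have the right limit for the outcome under study if linkage were perfect:
$$\mathbb E_{\mathcal S}[Y\mid T=1]-\mathbb E_{\mathcal S}[Y\mid T=0]=\tau_{\mathcal S}.\tag{4}$$
With this reading the stated equality is false, even under Assumption 7 (Section 6). The next result gives the correct formula and recovers the more detailed expressions in the source's appendix. For $\varphi>0$, define
$$c=\mathbb E_{\mathcal S}[Y'\mid T=1,\Delta=0]-\mathbb E_{\mathcal S}[Y'\mid T=0,\Delta=0],\qquad q_t=\mathbb P_{\mathcal S}(T'\neq t\mid T=t,\Delta=0).$$

**Proposition 1.** *Suppose that Assumptions 1, 2, 3 and 6 and condition (4) hold, with $\varphi>0$. Then $\mathbb E[\mathrm{FDP}]=\varphi$ and*
$$\mathbb E[\widehat\tau_{\mathcal S}]=(1-\varphi)\,\tau_{\mathcal S}+\varphi\,c.\tag{5}$$
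*If moreover, for constants $a$ and $b$,*
$$\mathbb E_{\mathcal S}[Y'\mid T,T',\Delta=0]=a+b\,T',\tag{6}$$
*then $c=b\,(1-q_0-q_1)$. Assumption 7 is equivalent to $q_0,q_1\le1/2$.*

Condition (6) is the step in the source's appendix where averages over each type of false link are replaced by common potential outcome means. The appendix goes on to identify $b$ with $\tau_{\mathcal S}$, and (5) becomes
$$\mathbb E[\widehat\tau_{\mathcal S}]=\tau_{\mathcal S}\,\big(1-\varphi q_0-\varphi q_1\big).\tag{7}$$
Here $\varphi q_t$ is the expected fraction of arm $t$ linked to someone from the other arm. Under Assumption 7 the factor in (7) lies between $1-\mathbb E[\mathrm{FDP}]$ and $1$, which is the source's bound. It is the familiar factor for a misclassified binary regressor [Aigner, 1973; Lewbel, 2007].

**Remark 2.** If treatment is randomised with probability $p$, then $q_0=p$ and $q_1=1-p$. Thus $q_0+q_1=1$ for every $p$, which explains why Theorem 2 is an equality. Assumption 7 would only restrict it to $p=1/2$.

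## 5 Estimation

Robach et al. leave the formal analysis of other estimators open. Lemma 1 does not refer to any estimator, so it applies to them as well.

**Corollary 1.** *Under Assumptions 1, 2 and 3, with $\mathbb P_{\mathcal S}$ fixed, any estimator satisfying Assumption 8 converges in probability to $(1-\varphi)\,\tau_{\mathcal S}$ when applied to the linked file.*

For instance, inverse probability weighting with the true propensity score satisfies Assumption 8 without randomisation. It therefore has the attenuation factor found by Slawski [2025], however strongly the covariates of falsely linked records depend on each other. Estimators based on a parametric outcome model need more care, because the model must be correct for $\widetilde Y(t)$ rather than for $Y(t)$.

The same reasoning applies to transport. If Assumption 3 holds and every baseline stratum can be linked, (3) gives $\mathbb E_{\mathcal A}[\delta(X)]=(1-\varphi)\,\tau_{\mathcal A}$. A known $\varphi<1$ then identifies $\tau_{\mathcal A}$ without Assumption 4.

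## 6 An example

We show that condition (4) cannot replace Assumption 8 in Theorem 2, and that (7) needs more than (4).

Let $X=(V,W)$, with $V$ uniform on $\{1,2,3\}$ and $W$ an independent fair bit, and let $\pi(X)=V/4$. A pair refers to one person with probability $1/2$, and otherwise to two independent people. It is never linked if $V\ne V'$. If $V=V'$, it is linked with probability $1/5$ when $W=W'$ and with probability $1$ otherwise.

Whatever the value of $X$, a true pair is linked with probability $1/5$, and a false pair with probability $\frac13\cdot\frac12\,(\frac15+1)=\frac15$. So Assumption 3 holds literally, which is the only purpose of $W$, and $\varphi=1/2$. Assumption 7 holds too, since $q_0=q_1=2\,\mathbb E[\pi(1-\pi)]=5/12$.

Among true and false links alike, $V'=V$. Its law is $(1,2,3)/6$ in the treated arm and $(3,2,1)/6$ in the control arm. Writing $m(v)=\mathbb E[Y\mid V=v]$, we get $c=(m(3)-m(1))/3$.

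* Take $Y(t)=t$. Then $\tau_{\mathcal S}=1$, conditions (4) and (6) hold, and $c=1/6$. So $\mathbb E[\widehat\tau_{\mathcal S}]=7/12$, whereas $\tau_{\mathcal S}(1-\mathbb E[\mathrm{FDP}])=1/2$.
* Take $Y(t)=t\,h(V)$ with $(h(1),h(2),h(3))=(1,-2,1)$. Then $\tau_{\mathcal S}=0$, and (4) holds because $(1-4+3)/6=0$. Again $c=1/6$, so $\mathbb E[\widehat\tau_{\mathcal S}]=1/12$. Here false links create an apparent effect where the average effect is zero.

## 7 Conclusion and Discussion

Once potential outcomes are attached to linked pairs, false links no longer disturb the causal assumptions. They only add units with a null effect. Averaging the resulting conditional effect over the linked population gives the attenuation theorem. Averaging it over the baseline population, as false links disappear, gives the identification theorem.

We have kept two idealisations of the source. Linked pairs are treated as independent, which ignores the dependence created when one person's two records end up in different pairs. Ferman and Finamor [2026] handle dependence of this kind for their own estimators. Assumption 3 also makes false links equally frequent in all strata. Lemma 1 does not need it: without it, a consistent estimator converges to $\mathbb E_{\mathcal S}[(1-\varphi(X))\,\tau(X)]$, in which each stratum is discounted by its own error rate.

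## A Appendix: Proof of Theorems

**Objectives.** Sections A.1 and A.2 prove Lemma 1, Theorem 2 and Corollary 1. Sections A.3 and A.4 prove Theorem 1 and Proposition 1, and are not needed for Theorem 2. The only outside results used are the law of large numbers and dominated convergence.

### A.1 The linked file is an unconfounded study

*Proof of Lemma 1.*

1. On a true link $Y'=Y=Y(T)$, so (2) gives $\widetilde Y(T)=Y'$.
2. The vector $(X,\Delta,\widetilde Y(0),\widetilde Y(1))$ is a function of $(X,X',\Delta,\varepsilon,U',\varepsilon')$, which is independent of $U$ under $\mathbb P_{\mathcal S}$. Given this vector, the event $\{T=1\}=\{U\le\pi(X)\}$ has probability $\pi(X)$.
3. By (2), $\widetilde Y(1)-\widetilde Y(0)=\Delta\,\{f(X,1,\varepsilon)-f(X,0,\varepsilon)\}$. Given $X$, the two factors are independent, with means $1-\varphi(X)$ and $\tau(X)$. ∎

### A.2 A consistent estimator estimates the diluted effect

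*Proof of Theorem 2 and Corollary 1.* By Lemma 1, the linked file satisfies Assumption 2. By part 3 of the lemma and Assumption 3, its ATE is
$$\mathbb E_{\mathcal S}\big[(1-\varphi(X))\,\tau(X)\big]=(1-\varphi)\,\tau_{\mathcal S}.$$
An estimator satisfying Assumption 8 converges to this value, which proves Corollary 1.

It remains to see that the mean of $\widehat\tau_{\mathcal S}$ equals its limit. Condition on the treatments $T$ of all linked pairs, with both arms non-empty. The pairs in arm $t$ then have law $\mathbb P_{\mathcal S}(\,\cdot\mid T=t)$, and each is false with probability $\varphi$ by Assumption 3. Hence
$$\mathbb E[\widehat\tau_{\mathcal S}]=\mathbb E_{\mathcal S}[Y'\mid T=1]-\mathbb E_{\mathcal S}[Y'\mid T=0],\qquad \mathbb E[\mathrm{FDP}]=\varphi.\tag{8}$$
By the law of large numbers, the contrast in (8) is also the limit of $\widehat\tau_{\mathcal S}$ along independent draws from $\mathbb P_{\mathcal S}$. It therefore equals $(1-\varphi)\,\tau_{\mathcal S}$. ∎

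### A.3 The baseline effect is recovered stratum by stratum

*Proof of Theorem 1.* Fix $x$ with $\mathbb P_{\mathcal A}(X=x)>0$, and put $s=\mathbb P_{\mathcal S}(X=x)$. The stratum is empty, and so belongs to $R_{N_S}$, with probability $(1-s)^{N_S}$. Assumption 5 therefore forces $N_S\,s\to\infty$, and in particular $s>0$ eventually. Assumption 4 gives $\varphi(x)\to0$, because $\varphi(x)\le\varphi/s$ with $s$ fixed, or $\varphi(x)=\varphi$ under Assumption 3.

Since $\varepsilon$ is independent of $(X,S)$, we have $\tau_{\mathcal S}(x)=\tau(x)$. This gives $\tau_{\mathcal A}=\mathbb E_{\mathcal A}[\tau_{\mathcal S}(X)]$, and (3) gives $\delta(x)\to\tau_{\mathcal S}(x)$.

For estimation, condition on $(X,T)$ for all linked pairs and consider the cell $\{X=x,T=t\}$. By part 2 of Lemma 1, each pair in it is false with probability $\varphi(x)$. Replacing $Y'$ by $Y$ thus changes the cell average by at most $2C\varphi(x)$ in $L^1$.

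The new average is taken over independent copies of $Y(t)$ given $X=x$. Their number is binomial with mean $N_S\,s\,\mathbb P(T=t\mid X=x)\to\infty$, so it diverges in probability. By the $L^1$ law of large numbers, the average converges in $L^1$ to $\mathbb E[Y(t)\mid X=x]$.

Hence $\mathbb E|\widehat\delta(x)-\tau(x)|\to0$. This quantity never exceeds $4C$, so dominated convergence yields
$$\mathbb E|\widehat\tau_{\mathrm G}-\tau_{\mathcal A}|\le\sum_x\mathbb P_{\mathcal A}(X=x)\,\mathbb E|\widehat\delta(x)-\tau(x)|\longrightarrow0.\qquad∎$$

### A.4 The remainder is the contrast among false links

*Proof of Proposition 1.* Equation (8) does not use Assumption 8. By Assumption 3, and because $Y'=Y$ on true links,
$$\mathbb E_{\mathcal S}[Y'\mid T=t]=(1-\varphi)\,\mathbb E_{\mathcal S}[Y\mid T=t]+\varphi\,\mathbb E_{\mathcal S}[Y'\mid T=t,\Delta=0].$$
Subtracting the two arms and using (4) gives (5). Under (6),
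$$c=\{a+b(1-q_1)\}-\{a+b\,q_0\}=b\,(1-q_0-q_1).$$
Finally, the two expected counts compared in Assumption 7 are $\mathbb E[N_{St}]\,\varphi\,q_t$ and $\mathbb E[N_{St}]\,\varphi\,(1-q_t)$. The first is at most the second exactly when $q_t\le1/2$. ∎

## References

Aigner, D. J. (1973). Regression with a binary independent variable subject to errors of observation. *Journal of Econometrics* 1, 49–59.

Angrist, J. D., Imbens, G. W. and Rubin, D. B. (1996). Identification of causal effects using instrumental variables. *Journal of the American Statistical Association* 91, 444–455.

Bareinboim, E. and Pearl, J. (2016). Causal inference and the data-fusion problem. *Proceedings of the National Academy of Sciences* 113, 7345–7352.

Bloom, H. S. (1984). Accounting for no-shows in experimental evaluation designs. *Evaluation Review* 8, 225–246.

Ferman, B. and Finamor, L. (2026). Randomized experiments with ambiguous record linkage. arXiv:2610.15063.

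Lewbel, A. (2007). Estimation of average treatment effects with misclassification. *Econometrica* 75, 537–551.

Neter, J., Maynes, E. S. and Ramanathan, R. (1965). The effect of mismatching on the measurement of response errors. *Journal of the American Statistical Association* 60, 1005–1027.

Robach, K., Hof, M. H., van de Wiel, M. A. and van der Pas, S. L. (2026). Causal record linkage. arXiv:2611.00760.

Robins, J. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling* 7, 1393–1512.

Scheuren, F. and Winkler, W. E. (1993). Regression analysis of data files that are computer matched. *Survey Methodology* 19, 39–58.

Slawski, M. (2025). Causal secondary analysis of linked data in the presence of mismatch error. arXiv:2512.14492.

Tahamont, S., Jelveh, Z., Chalfin, A., Yan, S. and Hansen, B. (2021). Dude, where's my treatment effect? Errors in administrative data linking and the destruction of statistical power in randomized experiments. *Journal of Quantitative Criminology* 37, 715–749.

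Wortman, J. H. and Reiter, J. P. (2018). Simultaneous record linkage and causal inference with propensity score subclassification. *Statistics in Medicine* 37, 3533–3546. arXiv:1709.03631.
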